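# Expected Stalling of the Shadow Vertex Algorithm under Random Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Borgwardt and Joas showed that the shadow vertex algorithm with arbitrary tie-breaking can cycle in the degeneracy classes $D(p,\cdot,n-r)$ with $r\ge3$, but not in those with $r\le2$. We break ties uniformly at random, first for the leaving and then for the entering vector. We ask for the worst-case expected number of pivot steps spent at one critical point.

For fixed dimension $n$ and $r=3$ the answer is $p^{3/2+o(1)}$. For fixed $n>r\ge4$ the exponent of $p$ lies strictly between $r-3$ and $r-1$. These lower bounds hold for restrictions in general position. If general position is dropped and $n$ grows, the worst case is $2^{\Theta(n\log n)}$ for a suitable polynomial number of restrictions.

## Introduction

The subject of this paper is the linear program

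$$\max\ v^Tx\quad\text{s.t.}\quad a_1^Tx\le1,\dots,a_m^Tx\le1,\qquad x\in\mathbf R^n,$$

together with a start vector $u$ that is linearly independent of $v$.

The shadow vertex algorithm follows the optimal vertices for the objectives $u+\mu v$ as $\mu$ grows. Borgwardt and Joas [2] wanted to extend its average-case analysis to degenerate problems. They classified these problems and allowed every tie to be resolved arbitrarily. They found that the algorithm can then cycle around a critical point $u+\mu v$, except in the two mildest classes. For an average-case analysis they concluded that one must either perturb the problem or exclude the other classes.

There is a third possibility: make the arbitrary choices at random. Random choice is a classical remedy, known to give termination with probability one [4]. It turns the question of [2] into a quantitative one. *How long does the algorithm stay at a critical point, and how does this time depend on the degeneracy class?*

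We call such a stay a stall and prove the following bounds. Here $p$ is the number of restrictions tight at the vertex, and $C$ is an absolute constant.

| Class $D(p,\cdot,n-r)$ | Worst-case expected length of a stall |
|---|---|
| $r\le2$ | at most $2+\ln p$ |
| $r=3$, $n$ fixed | $p^{3/2+o(1)}$ |
| $r\ge4$, $n$ fixed | between $p^{\,r-3+2^{2-r}-o(1)}$ and $p^{\,r-1-1/(r-1)+o(1)}$ |
| $r=n-1\ge5$, $p\ge r^C$ | between $(p/r^C)^{r-4}$ and $r(rp)^r$ |

The examples for the second and third lines are in general position. Those for the last line are not. As in [2], restrictions may be redundant. At most $p^r$ bases are available during a stall, so for large $r$ random tie-breaking can be nearly as slow as listing them all.

Earlier results point in both directions. Kukharenko and Sanità [8] showed that a linear number of well-chosen pivots suffices to leave a non-optimal degenerate vertex. Black, Kafer and Sanità [1] showed how to leave it along a prescribed shadow edge. Our coarse bound $r(rp)^r$ rests on the idea of [8].

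For the Random-Edge rule on non-degenerate programs, Friedmann, Hansen and Zwick [5] proved a lower bound of $2^{\Omega(n^{1/4})}$, while in dimension three its worst case is linear in the number of restrictions [7]. Morris [9] used directed cycles to make random pivoting very slow for linear complementarity problems. The process closest to our case $r=3$ is that of Gärtner, Solymosi, Tschirschnitz, Valtr and Welzl [6]. There one of our two random choices is dictated by a fixed line, and $O(\log^2p)$ expected steps suffice. We know of no earlier estimate of the exponent for random tie-breaking.

Part 1 reduces a stall to a random walk in $\mathbf R^r$. Part 2 contains the upper bounds. The examples are constructed in part 3 for $r=3$ and in part 4 for general $r$.

## 1. The Randomized Shadow Vertex Algorithm

### 1.1 Stalls and Degeneracy Classes

A basis consists of $n$ linearly independent restriction vectors that are tight at the current vertex. Let $\alpha_k,\beta_k,\gamma_{kl}$ be the coordinates of $v,u,a_l$ in this basis. At the start all $\beta_k\ge0$. As long as some $\alpha_k$ is negative, put

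$$\mu=\min\{-\beta_k/\alpha_k:\ \alpha_k<0\}$$

and pivot as follows.

(i) Choose the leaving row $i$ uniformly among those attaining the minimum.

(ii) Choose the entering vector uniformly among the winners of the ratio test in row $i$.

If there are tight vectors $a_l$ with $\gamma_{il}<0$, they are exactly the winners in (ii), and the vertex does not move. The coordinates of $u+\mu v$ are always nonnegative.

The convex hull of the $p$ vectors tight at a vertex is its **boundary polytope**. Following [2], it has class $D(p,\cdot,n-r)$, $1\le r<n$, if the least number of these vectors whose convex hull meets $\operatorname{cone}(u,v)$ is $n-r$.

We call a problem **in general position** if any $n$ of $a_1,\dots,a_m,v$ are linearly independent, and likewise any $n$ of $a_1,\dots,a_m,u$. This includes the standing assumption (2.1) of [2].

**Definition 1:** *The stall starting at a basis is the sequence of pivot steps performed before the vertex or the value $\mu$ changes, or the algorithm ends.*

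### 1.2 The Walk at a Critical Point

Let $A$ be a finite family in $\mathbf R^r$, with repetitions allowed, and let $v\in\mathbf R^r$. We write $F+a$ and $F-g$ for adding and removing a member.

A **ridge** is a subfamily $F$ such that $F+v$ is a basis. Let $f_F$ be the linear functional that vanishes on $F$ and has $f_F(v)=1$. The vectors in

$$E(F)=\{a\in A:\ f_F(a)>0\}$$

are called **eligible**.

**Definition 2:** *The walk stops at $F$ if $E(F)=\emptyset$. Otherwise a uniformly chosen $a\in E(F)$ enters. Write*

$$a=f_F(a)\,v+\sum_{g\in F}d_g\,g.\tag{1.1}$$

*We say that $g$ may leave if $d_g>0$. If no vector may leave, the walk stops. Otherwise one such $g$ is chosen uniformly, and the walk moves to $F+a-g$.*

The length $T$ of the walk is the number of entering vectors. Let $T_r(p)$ be the supremum of $\mathbf E\,T$ over all families of at most $p$ vectors, all $v$, and all start ridges. A family is in general position if any $r$ members of $A+v$ are linearly independent.

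The following projection is the one used in lemmas 9 and 11 of [2].

**Lemma 1:** *In a boundary polytope of class $D(p,\cdot,n-r)$, every stall has expected length at most $T_{r'}(p)$ for some $r'\le r$.*

*Proof.* Let $S$ be the set of basis vectors on which $u+\mu v$ has positive coordinates. Then $r':=n-|S|\le r$. The rows tied in (i) are those outside $S$ with $\alpha_k<0$. A pivot in such a row leaves the representation of $u+\mu v$ unchanged, and $\mu$ stays fixed as long as such a row exists.

Factor out $\operatorname{span}S$, and let $A$ consist of the images of the tight vectors outside $S$. Once row $i$ is chosen, the other basis vectors outside $S$ form a ridge $F$ with $f_F(a_l)=\gamma_{il}/\alpha_i$. So (ii) is a uniform choice from $E(F)$. By (1.1), the new coordinate of $v$ at $g$ is negative exactly if $d_g>0$. Hence the stall is the walk. $\square$

**Lemma 2:** *Suppose the walk for $A,\bar v$ in $\mathbf R^r$ has expected length $t$ from the ridge $F_0$. Let $n>r$ and $p\ge|A|+1+n-r$. Then there is a problem in $\mathbf R^n$ whose $p$ restrictions span one boundary polytope of class $D(p,\cdot,n-r)$, and a start basis whose stall has expected length at least $t/r$. If $A$ is in general position, so is the problem.*

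*Proof.* For large $\lambda$, vectors near $-\lambda\bar v-\sum_{g\in F_0}g$ are not eligible at any ridge of $A$. Add generic vectors of this kind until there are $p-n+r$ vectors in all, and call one of the added vectors $a_0$. All coordinates of $\bar v$ in the basis $F_0+a_0$ are negative.

Append $n-r$ generic positive coordinates to every vector, including $\bar v$, which becomes $v$. Scale each restriction vector so that its new coordinates sum to 1. This does not affect the walk. Add the set $S$ of the last $n-r$ unit vectors as further restriction vectors. All restrictions are now tight at $(0,\dots,0,1,\dots,1)$.

Take a generic $w\in\operatorname{cone}S$ and put $u=w-\mu v$, with $\mu>0$ small and generic. The basis $S\cup F_0+a_0$ is optimal for $u$, and exactly its $r$ rows outside $S$ are tied. With probability $1/r$ the vector $a_0$ leaves, and the walk from $F_0$ follows.

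To determine the class, let $S'$ consist of fewer than $n-r$ restriction vectors. By genericity $v\notin\operatorname{span}S'$. The space $\operatorname{span}(S'+v)$ has dimension at most $n-r$ and differs from $\operatorname{span}S$, so it misses $w$. Thus $\operatorname{span}S'$ meets $\operatorname{span}(u,v)$ only in $0$, and the class is as claimed.

Finally, let $A$ be in general position. Any $n$ of $a_1,\dots,a_p,v$ then have rank $r$ in the first $r$ coordinates, and the generic new coordinates make them independent. The same follows for $u$ in place of $v$ for all but finitely many $\mu$. $\square$

It remains to estimate $T_r(p)$.

## 2. Upper Bounds for the Length of a Stall

No general position is assumed in this part. Call $K\subset A$ **safe** if some linear functional $f$ satisfies $f(v)=1$, $f\le0$ on $A$, and $f=0$ on $K$. The next lemma adapts the exchange arguments of [8].

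**Lemma 3:** *Let $F$ be a ridge.*

*(a) Let $K\subset F$ be safe. Whichever vector enters, some member of $F\setminus K$ may leave. If $E(F)\ne\emptyset$, then $K+a$ is safe for some $a\in E(F)$.*

*(b) Let $v\in\operatorname{cone}(F\cup Z)$. Then some member of $Z$ is eligible. Whichever vector $a$ enters, either the walk stops, or some $g$ may leave for which $v\in\operatorname{cone}((F\cup Z)+a-g)$.*

*Proof.* (a) Applying $f$ to (1.1) gives $\sum d_gf(g)<0$. So some $g$ has $d_g>0$ and $f(g)<0$. For the second claim, move $f$ linearly towards $f_F$ as long as it stays nonpositive on $A$. The last such functional vanishes on $K$ and on a member of $E(F)$.

(b) The first claim follows by applying $f_F$. Solving (1.1) for $v$ gives a representation whose negative coefficients belong exactly to the vectors that may leave. Move from a nonnegative representation towards this one until the first of these coefficients is zero. $\square$

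We also need the steps that keep a set $K$ of $r-2$ vectors fixed. Starting from a ridge $K+g_0$, write

$$a\equiv\eta(a)v+d(a)g_0\pmod{\operatorname{span}K}.$$

Call $a$ **forward** if $d(a)>0$, and then call $\eta(a)/d(a)$ its slope. Consider a ridge $K+g$ with $g$ forward. There $g$ may leave exactly if the entering vector is forward, and a forward vector is eligible exactly if its slope exceeds that of $g$. The sets of eligible forward vectors therefore shrink as long as $K$ is kept.

**Theorem 1:** *Always $T_r(p)\le r(rp)^r$. Moreover $T_1(p)\le1$ and $T_2(p)\le2+\ln p$.*

*Proof.* If $v\notin\operatorname{cone}A$, the empty set is safe by Farkas' lemma, and lemma 3(a) leads to a stop in at most $r-1$ steps. Otherwise Carathéodory's theorem and lemma 3(b) lead to a stop in at most $r$ steps. Each prescribed step has probability at least $1/(rp)$. Since this holds from every ridge, the first bound follows.

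For $r=1$ no vector can leave. For $r=2$ each step either stops the walk or chooses uniformly among the forward vectors of larger slope. This gives at most $1+\sum_{i\le p}1/i$ expected steps. $\square$

To lower the exponent we compare the walk with a path built from a random order of $A$, in the spirit of random sampling in geometry [3]. Two standard facts are needed.

**Lemma 4:** *(a) Arrange at most $k$ real numbers in uniformly random order, where $k\ge1$. Let $\ell$ be the number of strict left-to-right maxima. Then $\mathbf E\,\sigma^\ell\ge\sigma k^{\sigma-1}$ for $0<\sigma<1$.*

*(b) Let $\prec$ be a uniformly random order of $A$. Fix members $w_1,\dots,w_L$ and nonempty sets $E_1,\dots,E_L\subset A$. The probability that $w_1\prec\dots\prec w_L$ and that, for each $s$, no member of $E_s$ precedes $w_s$ is at most $\prod_s1/|E_s|$.*

*Proof.* (a) The worst case is that of $k$ distinct numbers. Then

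$$\mathbf E\,\sigma^\ell=\prod_{i=1}^k\frac{i-1+\sigma}{i}=\frac\sigma k\prod_{i<k}\Big(1+\frac\sigma i\Big)\ge\frac\sigma k\prod_{i<k}\Big(1+\frac1i\Big)^\sigma=\sigma k^{\sigma-1}.$$

(b) The event forces $w_s$ to be first in $U_s=\bigcup_{t\ge s}(E_t+w_t)$. Unless the event is empty, $w_s\notin U_{s+1}$. These conditions are then independent and have probabilities $1/|U_s|$. $\square$

**Theorem 2:** *For fixed $r\ge3$ we have $T_r(p)\le p^{\,r-1-1/(r-1)+o(1)}$.*

*Proof.* Fix a start ridge $F_0$ and $0<\sigma<1/(r-1)$. From a random order $\prec$ we construct a path that ends in a stop. It has at most $r-2$ initial steps and $L$ further steps. Each further step receives a **mark**, a vector which no currently eligible vector precedes.

In a **run with threshold $z$**, the first eligible vector enters repeatedly, as long as it precedes $z$. Each step of a run is marked with its entering vector. Choices left open below are settled by a fixed rule independent of $\prec$.

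*Step 1: the path for $v\notin\operatorname{cone}A$.* By lemma 3(a), the initial steps reach a stop or a safe set $K\subset F$ of size $r-2$. In the latter case perform a run without threshold, keeping $K$. All entering vectors are forward. Since the eligible forward sets shrink, the marks increase.

*Step 2: the path for $v\in\operatorname{cone}A$.* Order the subsets of $A$ so that, of two subsets, the later one contains the last element of their symmetric difference. Let $Z=\{z_1\prec\dots\prec z_k\}$ be the first subset with $v\in\operatorname{cone}(F_0\cup Z)$. It is minimal under inclusion. Hence $k\le r$, and if $k=r$ then $Z$ is a basis in which $v$ has positive coordinates. For each $z\in Z$,

$$v\notin\operatorname{cone}\big(F_0\cup(Z-z)\cup\{a:a\prec z\}\big).$$

We always choose the leaving vector by lemma 3(b), applied to the members of $Z$ that have not yet entered. One of these is then always eligible, and the walk stops when the last one enters. The displayed property gives:

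(2.1) *Let $z\in Z$, and let every vector of $F+a$ lie in $F_0\cup Z$ or precede $z$. Then $z$ does not leave in this step, and the walk does not stop unless $z\in F+a$.*

In the initial steps let members of $Z$ enter. By (2.1) they all stay. If $k\le r-2$, the walk stops. Otherwise the ridge now contains a set $K\subset Z$ of size $r-2$.

If $k=r-1$, perform a run with threshold $z_1$. By (2.1) it keeps $K$ and does not stop. Then let the last member of $Z$ enter, with mark $z_1$.

If $k=r$, write $Z\setminus K=\{x,y\}$. A positive combination of $d(x)$ and $d(y)$ vanishes, and they are not both zero. So exactly one of the two vectors is forward, say $x$. Let $z'$ be the first member of $Z-y$, and $z''$ the first member of $Z-z'$. Proceed in two stages.

1. Perform a run with threshold $z'$. By (2.1), applied to $x$ and to the members of $K$, neither $y$ nor a vector preceding $z'$ can stop the walk or displace a member of $K$. Any such vector that is eligible is therefore forward. In particular $y$ is not eligible during or at the end of this run. So $x$ is then eligible. Let it enter, with mark $z'$. The new ridge is $Z-y$.

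2. Perform a run with threshold $z''$. By (2.1) it keeps $Z-y-z'$ and does not stop. Then let $y$ enter, with mark $z''$.

No vector preceding $z_1$ is eligible at $Z-y$, since by (2.1) it could neither stop the walk nor displace anything. If $y\ne z_1$, then $(z',z'')=(z_1,z_2)$, and the second run uses only vectors between $z_1$ and $z_2$. If $y=z_1$, then $(z',z'')=(z_2,z_1)$, and the second run is empty.

In every case the marks are distinct, and they increase with the possible exception of the last one.

*Step 3: the path is often short.* We claim

$$\mathbf E\,\sigma^L\ge c\,(p\ln p)^{\sigma-1},\qquad c=c(r,\sigma)>0.\tag{2.2}$$

For the path of step 1 this follows from lemma 4(a).

For step 2, let $G_1$ be the set of vectors before $z_1$. Let $G_2$ be the set of those between $z_1$ and $z_2$, or the empty set if $k=1$. Reordering within $G_1$ or $G_2$ changes neither $Z$ nor the initial steps. So, given these data, both sets are in independent uniform order.

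The runs first use vectors from $G_1$. These are left-to-right maxima of the slope among at most $|G_1|$ vectors. Any steps using $G_2$ begin at a ridge $F$ with $E(F)\cap G_1=\emptyset$. They are left-to-right maxima among at most $|E(F)|$ vectors.

A fixed set of size $e$ avoids the first $t$ positions with probability at most $\exp(-et/p)$. There are at most $p^{r-1}$ ridges and $p$ values of $t$. So with probability at least $1/2$, every ridge with $E(F)\cap G_1=\emptyset$ satisfies

$$|G_1|\,|E(F)|\le(r+1)p\ln p .$$

This event depends only on the set $G_1$. At most two further steps lie outside the runs, so two applications of lemma 4(a) give (2.2).

*Step 4: comparison with the walk.* Fix a path $\omega$, and let $E_1,\dots,E_L$ be the eligible sets in its further steps. Its marks and their order are determined by three choices: which step, if any, is the entry of $x$; which members of $Z$ are the thresholds; and where the last mark stands among the others. By lemma 4(b), the construction yields $\omega$ with probability at most

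$$r^2(L+1)^2\prod_s|E_s|^{-1}.$$

The walk follows $\omega$ with probability at least

$$(rp)^{-(r-2)}(r-1)^{-L}\prod_s|E_s|^{-1}.$$

Choose $\rho$ with $(r-1)\sigma<\rho<1$. Summing over $\omega$ and using (2.2), we obtain

$$\mathbf E\,\rho^T\ge\varepsilon:=c'\,p^{-(r-2)}(p\ln p)^{\sigma-1}.$$

Thus $\mathbf P(T\le t)\ge\varepsilon-\rho^t\ge\varepsilon/2$ for some $t=O(\log p)$. This holds for every start ridge, so $\mathbf E\,T\le2t/\varepsilon$. Now let $\sigma$ tend to $1/(r-1)$. $\square$

## 3. Construction of Stalling Examples for $D(p,\cdot,n-3)$

Like the cycles in [2], these examples can be drawn in the plane. Take $v=(0,0,1)$ and identify the point $(\xi,\eta)$ with the vector $(\xi,1,\eta)$.

A ridge is now a segment $PQ$, always written with its left endpoint first. The eligible points are those above its line. An entering point to the left of $P$ replaces $P$, and one to the right of $Q$ replaces $Q$. A point between them replaces either endpoint with probability $1/2$. In all cases the retained endpoint keeps its side.

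Fix a number $J$ of stages. For a large even $N$ put

$$s_j=(2/3)^{J-j},\qquad n_j=\lceil N^{1-s_j}\rceil\qquad(1\le j\le J).$$

Constants in $O(\cdot)$ may depend on $J$. The set $A_0$ consists of two groups $B^-,B^+$ of $N$ points each, with $B^-$ to the left of $B^+$.

To obtain $A_j$, first apply $(\xi,\eta)\mapsto(\varepsilon\xi,\varepsilon^2\eta)$ to $A_{j-1}$. This preserves the walk. For small $\varepsilon$ all old points are close to the origin, and all lines through two of them are nearly horizontal. Then add the following ten clusters, which form stage $j$.

| Cluster | $X^\pm$ | $V^\pm$ | $W^\pm$ | $U^\pm$ | $Z^\pm$ |
|---|---|---|---|---|---|
| Centre | $(\pm2,-1)$ | $(\pm3,-5)$ | $(\pm4,-4)$ | $(\pm5,-16)$ | $(\pm6,7)$ |
| Size | $N$ | $N$ | $N$ | $N$ | $n_j$ |

Each cluster is very small, and any two of its points span a very steep line. These lines have negative slope in $X^+$ and $Z^-$, and positive slope in $X^-$ and $Z^+$. All points are chosen in general position. Number $X^+$ as $x_1,\dots,x_N$ from top to bottom.

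The points of $Z^\pm$ are the **keys** of stage $j$. A segment is **final** for this stage if $P\in Z^-$ and $Q\in Z^+$. The idea is that one key makes the new stage accessible, but before a key from the other side enters, the walk is usually thrown back to $A_0$.

If $\varepsilon$ is small enough and the clusters are small and steep enough, the following statements and their mirror images hold for segments $PQ$ in $A_j$.

(3.1) If $P,Q\in A_{j-1}$, the eligible points of stage $j$ are exactly its keys.

(3.2) If $PQ$ is not final, then some key cluster of stage $j$ contains neither endpoint and is entirely eligible.

(3.3) Let $P\in Z^-$. If $Q\notin X^+\cup Z^+$, all of $X^+$ is eligible. If $Q\in X^+$, all eligible points of $A_j$ lie in $X^+\cup Z^-\cup Z^+$.

(3.4) If $P,Q\notin X^+$, then all or none of $X^+$ is eligible.

(3.5) If $P\notin X^+$ and $Q=x_k$, the eligible points of $X^+$ are $x_1,\dots,x_{k-1}$, and they lie between the endpoints. If $P,Q\in X^+$, all of $U^+$ is eligible, and no point of $A_j$ to the left of $X^+$ is.

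Statements (3.1) and (3.5) follow from the choice of slopes.

For (3.2), a non-final segment with $P\in Z^-$ has negative slope, so its line passes below $Z^+$. The case $Q\in Z^+$ is symmetric. In the remaining case $P$ has height less than 1, so the line passes below one of the key clusters.

For (3.3), the centres of $Z^-$ and $X^+$ lie on the line $\eta=1-\xi$. The origin and all other centres, except that of $Z^+$, lie strictly below it.

For (3.4), the slopes from $(2,-1)$ to the origin and to the other nine centres are

$$-5,\ -4,\ -\tfrac32,\ -1,\ -\tfrac12,\ 0,\ \tfrac12,\ \tfrac45,\ 2,\ \tfrac{15}7 .$$

They are distinct, so no line through two of these ten points comes near $X^+$. Neither do the lines spanned within another cluster or within $A_{j-1}$.

A **phase** begins when a key of stage $j$ enters at a segment in $A_{j-1}$. It *fails* when the segment lies in $A_0$. It *succeeds* if, before that, the segment becomes final for stage $j$ or a key of a later stage enters. By (3.1), the segment stays in $A_j$ until the phase ends.

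**Lemma 5:** *A phase of stage $j$ succeeds with probability $O(N^{-s_j/2})$.*

*Proof.* We treat one side; the mirror image is handled in the same way. Call $PQ$ a **gate** if $P$ lies to the left of $X^+$, $Q\notin X^+$, and all of $X^+$ is eligible. From a gate the following seven steps are possible, where a cluster name stands for any of its points and $l\le N/2<k$:

$$PQ\to Px_k\to x_lx_k\to x_lU^+\to V^+U^+\to V^+W^+\to B^-W^+\to B^-B^+ .$$

The first three follow from the definition of a gate and (3.5). The next three follow from the coordinates of the centres. The last holds because $B^-W^+$ has slope close to $-1$, while $B^-B^+$ is nearly horizontal.

Each of these steps has probability at least $N/(4|A_J|)\ge1/(40J+8)$. Hence the expected number of visits to gates in a phase is $O(1)$.

A **climb** is a maximal sequence of consecutive segments with $P\notin X^+$ and $Q\in X^+$. The first segment of a phase is not of this kind. By (3.5), a climb cannot be entered from a segment with both endpoints in $X^+$. By (3.4), it is therefore entered from a gate. At each visit to a gate, the probability of starting a climb at a given $x_k$ is at most $1/N$.

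*Reaching a final segment.* Put

$$\psi(k)=\prod_{t=n_j+1}^{n_j+k-1}\Big(1-\frac1{2t}\Big).$$

Since $(1-\frac1{2t})^2\le\frac t{t+1}$, we have $\psi(k)\le\sqrt{2n_j/k}$. Induction on $k$ gives

$$(n_j+k-1)\,\psi(k)=n_j+\tfrac12\sum_{l<k}\psi(l).\tag{3.6}$$

Give a climb at $x_k$ the value $\psi(k)$. When the climb ends, give it the value 1 if a point of $Z^+$ has entered, and 0 otherwise.

At most $n_j$ points of $Z^+$ are eligible. Each of $x_1,\dots,x_{k-1}$ is eligible and continues the climb with probability $1/2$. Any other entering point keeps $k$ or ends the climb. By (3.6) and $\psi\le1$, the value is a supermartingale. So a climb starting at $x_k$ ends with an entry from $Z^+$ with probability at most $\psi(k)$.

Up to symmetry, a final segment arises through an entry from $Z^+$ while $P\in Z^-$. By (3.3) this happens at a gate or in a climb. Its probability is therefore

$$O\Big(\frac{n_j}N+\frac1N\sum_{k\le N}\psi(k)\Big)=O\big(\sqrt{n_j/N}\big)=O(N^{-s_j/2}).$$

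*Entry of a later key.* Call the entry of a key of stage $j$ **fresh** if its cluster contains no endpoint. By (3.3), a fresh entry from $Z^-$ produces a final segment, a gate, or a segment of a climb. In the last case the left endpoint stays in $Z^-$ until the climb ends, again by (3.3). So the expected number of fresh entries in a phase is $O(1)$.

By (3.2), at every step the probability that a later key enters is at most $2\sum_{i>j}n_i/n_j$ times that of a fresh entry. Since $s_{j+1}=\frac32s_j$, this factor is $O(N^{-s_j/2})$. $\square$

**Theorem 3:** *$T_3(p)=p^{3/2+o(1)}$. The lower bound is attained by families in general position.*

*Proof.* The upper bound is theorem 2. For the lower bound, follow the walk on $A_J$ from a segment in $A_0$ until its next visit to such a segment. Let $\mathcal E_j$ be the event that a key of stage at least $j$ enters during this excursion. Let $\mathcal E_{J+1}$ be the event that the excursion reaches a final segment of stage $J$.

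By (3.1), the first key of stage at least $j$ enters at a segment in $A_{j-1}$, and it is uniform among all these keys. It belongs to a stage after $j$ with probability $O(N^{-s_j/2})$. Otherwise it starts a phase, which must succeed for $\mathcal E_{j+1}$ to occur. By lemma 5,

$$\mathbf P(\mathcal E_{J+1})=O\big(N^{-\frac12\sum_js_j}\big)=O\big(N^{-\frac32(1-(2/3)^J)}\big).$$

By (3.2), the walk can stop only at a final segment of stage $J$. So the expected number of excursions is $\Omega(N^{\frac32(1-(2/3)^J)})$. Since $|A_J|\le(10J+2)N$ and $J$ is arbitrary, the theorem follows. $\square$

## 4. Construction of Stalling Examples for the Higher Classes

Put $q=r-1\ge2$ and $v=(0,1)\in\mathbf R^q\times\mathbf R$. Each ridge determines a point $y\in\mathbf R^q$ through $f_F(b,\eta)=b^Ty+\eta$. A vector is eligible if $y$ violates the inequality $b^Ty\le-\eta$.

We use many slightly tilted copies of each facet inequality of the cube $[-1,1]^q$. To stop, the walk must hold very tight copies of $q$ facets at once. The tilts make each improvement on one facet endanger about half of the others.

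Let $\chi_1,\dots,\chi_\pi\in\{\pm1\}^q$ be a list in which every sign vector occurs as often as its negative. Extend it periodically. Let $\sigma$ satisfy

$$\frac1\pi\sum_{k=1}^\pi\frac1{1+|\{j\ne i:\ \chi_{k,j}=s_j\}|}\le\sigma\qquad\text{for all }i\le q,\ s\in\{\pm1\}^q.\tag{4.1}$$

For every coordinate $i$ and sign $s$, the **cluster** $(i,s)$ consists of the vectors

$$a_{i,s,k}=(se_i+\delta\,\xi_{i,s,k},\ -1-\delta k),\qquad k_0\le k\le N .$$

We call $k$ the **rank**. The vector of rank $N$ is listed $H$ times, and the others once.

The vectors $\xi$ are generic subject to two conditions: $\|\xi\|_1<1/4$, and for $k<k'$ the difference $\xi_{i,s,k}-\xi_{i,s,k'}$ has sign pattern $\chi_k$. A perturbation of a small multiple of $(N+1-k)\chi_k$ will do. Finally, $\delta>0$ is chosen sufficiently small. All last coordinates are negative, so $v\notin\operatorname{cone}A$, and the walk stops only if $E(F)=\emptyset$.

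A ridge is **proper** if it does not meet two opposite clusters $(i,+)$ and $(i,-)$. A coordinate is **free** if the ridge meets neither of its clusters. Let $e$ be the number of free coordinates. A proper ridge with $e=0$ is **regular**.

**Lemma 6:** *Every proper ridge $F$ has the following properties.*

*(a) If $F$ meets a cluster, no vector of the opposite cluster is eligible. Hence the next ridge is proper.*

*(b) Let $F$ be regular, with members $g_i=a_{i,s_i,k_i}$. The eligible vectors are the $a_{i,s_i,k}$ with $k<k_i$. When such a vector enters, those that may leave are $g_i$ and the $g_j$ with $j\ne i$ and $\chi_{k,j}=s_j$.*

*(c) If $e\ge1$, a whole cluster of some free coordinate is eligible.*

*(d) If the entering vector belongs to a free coordinate, then a vector may leave whose cluster has at least two members in $F$. If it belongs to a cluster met by $F$, a member of that cluster may leave.*

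*For $H=1$ these properties persist under small perturbations of $A$.*

*Proof.* We have

$$f_F(a_{i,s,k})=sy_i-1+\delta(\xi_{i,s,k}^Ty-k).$$

Choose a representative $g$ in each cluster met by $F$. Each of the $e$ other members $g'$ of $F$ gives an equation

$$(\xi_{g'}-\xi_g)^Ty=k_{g'}-k_g\ne0,\tag{4.2}$$

where $g$ is the representative of its cluster. By genericity, the $e$ vectors $\xi_{g'}-\xi_g$ are independent on the free coordinates. So $y$ converges as $\delta\to0$, and $y_i\to s$ whenever $F$ meets $(i,s)$. This proves (a).

If $e\ge1$, equation (4.2) forces $\|y\|_\infty>2$ in the limit. The large coordinate must be free, which proves (c).

In the regular case, $a=a_{i,s_i,k}$ satisfies

$$f_F(a)=\delta\big(k_i-k+(\xi_a-\xi_{g_i})^Ty\big),$$

and the scalar product has absolute value less than 1. In (1.1) we have $d_{g_i}=1+O(\delta)$ and $d_{g_j}=\delta s_j(\xi_a-\xi_{g_i})_j+O(\delta^2)$ for $j\ne i$. This proves (b).

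For (d), denote the first $q$ coordinates of $a$ by $b_a$, and expand

$$b_a=\sum_gc_gb_g+\sum_{g'}c_{g'}\,(b_{g'}-b_g)/\delta .$$

The vectors on the right converge to a basis, so all coefficients converge. Here $d_{g'}=c_{g'}/\delta$, and the sum of the coefficients $d$ over the cluster of $g$ is $c_g$.

If $a$ lies in the cluster of $g$, then $c_g\to1$, so one of these coefficients is positive. If $a$ belongs to a free coordinate, some $c_{g'}$ has a nonzero limit. Then $|d_{g'}|\to\infty$ while the sum over its cluster stays bounded. So this cluster contains a positive coefficient.

For $H=1$ all assertions follow from finitely many strict inequalities. $\square$

Let $h(F)$ be the expected time to reach a regular ridge from the proper ridge $F$, and put $\tau=\max h$.

**Lemma 7:** *If $H=1$, then $\tau\le q(2q^2)^q$. If $H=24q^3N$, then $\tau\le6q^3$.*

*Proof.* By lemma 6(c) and (d), each step with $e\ge1$ lowers $e$ with probability at least $1/(2q^2)$. This gives the first bound.

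For the second, let $\lambda$ be the number of members of $F$ with rank below $N$. Consider the quantity $e+2q\lambda\le3q^2$ at a ridge with $e\ge1$.

If a vector of rank $N$ enters at a free coordinate, the quantity cannot grow, and it falls with probability at least $1/q$. If such a vector enters a cluster already met, all members of that cluster in $F$ have smaller rank. By lemma 6(d) the expected change is then at most $1-2q/q=-1$.

A vector of rank below $N$ enters with probability at most $2qN/H=1/(12q^2)$, and it adds at most $3q$. Altogether the expected change is at most $-1/(2q)$. Hence $\tau\le6q^3$. $\square$

**Lemma 8:** *Let $M\ge\max\{100,q,\pi,\tau\}$ be an integer, $k_0=M^3$ and $N\ge M^{61}$. Let $\theta\ge1/5$ satisfy $\theta+\sigma\le1-1/M$. From a regular ridge with all ranks equal to $N$,*

$$\mathbf E\,T\ge2^{-q}\big((N/M^{60})^{\theta q}-2\big).$$

*Proof.* Let $\kappa$ be the largest rank in $F$ if $F$ is regular, and put $\kappa=N$ otherwise. We follow the walk until $\kappa\le M^6$. Until then $R:=|E(F)|\ge\kappa/2$ by lemma 6, so the walk has not stopped.

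Write $k$ for the rank of the entering vector. Each rank below $N$ belongs to $2q$ vectors, and $1/(1-\theta)\le M$. Hence for $x\le N$,

$$\mathbf E\max(1,x/k)^\theta\le1+\frac{4q}\kappa\sum_{1\le l<x}(x/l)^\theta\le1+\frac{4M^2x}\kappa.\tag{4.3}$$

Put $L=N/M^{54}$ and

$$\varphi(k)=\max(1,L/k)^\theta,\qquad\psi(k)=\big(N/\max(k,L)\big)^\theta,$$

so that $\varphi(k)\psi(k)=(N/k)^\theta$. Let $\Phi$ be the product of $\varphi$ over the ranks in $F$. Let $W=\Phi\,\psi(\kappa)$ if $F$ is regular, and $W=0$ otherwise. Our potential is

$$V=\Phi\,(1+M^{-3}h)+M^{-6}W .$$

Primes denote values after one step. We show that $\mathbf E\,V'\le V+2^q$.

*Case 1: $F$ is not regular.* Here $\Phi'\le\Phi\varphi(k)$, $W'\le\Phi\,(N/k)^\theta$ and $\mathbf E\,h'=h-1$. By (4.3),

$$\mathbf E\,V'-V\le\Phi\,(-M^{-3}+8M^{-52}+5M^{-4})<0 .$$

*Case 2: $F$ is regular.* The next ridge is regular only if the entering vector replaces the member $g_i$ of its own cluster. In that event $\psi(\kappa')/\psi(\kappa)\le\psi(k)/\psi(k_i)$, and therefore $W'\le(k_i/k)^\theta W$. By lemma 6(b), the probability of this event, given the entering vector, is the corresponding summand in (4.1).

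Divide the eligible ranks of each cluster into full periods and fewer than $\pi$ remaining ranks just below $k_i$. Within a period, $k^{-\theta}$ varies by a factor of at most $1+M^{-2}$. Thus

$$\frac{\mathbf E\,W'}W\le\frac1R\sum_{i=1}^q\Big((1+M^{-2})\frac{\sigma k_i}{1-\theta}+2\pi\Big)\le1-\frac1{2M}.$$

The last inequality uses $\sum k_i=R+qk_0\le(1+2M^{-2})R$, together with $\sigma/(1-\theta)\le1-1/M$ and $R\ge M^6/2$. Since $h'\le M$, it follows that

$$\mathbf E\,V'-V\le(1+M^{-2})\,\mathbf E\,\Phi'-\Phi-\tfrac12M^{-7}W.\tag{4.4}$$

Suppose first that $\kappa\le M^4L$. The leaving rank is at most $\kappa$, so $\Phi'\le(\kappa/k)^\theta\Phi$, and (4.3) gives $\mathbf E\,\Phi'\le5M^2\Phi$. On the other hand $W\ge M^{50\theta}\Phi\ge M^{10}\Phi$. So (4.4) is negative.

Now suppose that $\kappa>M^4L$. Then $\mathbf E\,\varphi(k)\le1+4M^{-2}$ by (4.3). If $\Phi<2^q$, this bounds (4.4) by $2^q$.

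Otherwise some $g_j$ has $\varphi(k_j)\ge2$, and so $k_j<L$. In every full period of another cluster, half of the vectors allow $g_j$ to leave. These are at least $(R-L-q\pi)/2\ge R/3$ vectors in all. So $g_j$ leaves with probability at least $1/(3M)$, and

$$\mathbf E\,\Phi'\le\Big(1+4M^{-2}-\frac1{6M}\Big)\Phi .$$

Again (4.4) is negative.

At the start $V\le2$. When $\kappa\le M^6$, we have $V\ge\Phi\ge(N/M^{60})^{\theta q}$. The chain is finite and has finite expected length by theorem 1, so optional stopping proves the lemma. $\square$

**Theorem 4:** *(a) For fixed $r\ge3$, families in general position give*

$$T_r(p)\ge p^{\,r-3+2^{2-r}-o(1)}.$$

*(b) There is an absolute constant $C$ such that, for $r\ge5$ and $p\ge r^C$, families with repeated vectors give*

$$T_r(p)\ge(p/r^C)^{r-4}.$$

*Proof.* (a) Take $H=1$ and perturb $A$ into general position. Lemmas 7 and 8 use only the properties in lemma 6, so they remain valid. Let the list contain all $2^q$ sign vectors. The left side of (4.1) then equals $\sigma=(2-2^{1-q})/q\le3/4$.

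For any $\theta$ with $1/5\le\theta<1-\sigma$, lemma 7 lets us choose $M$ independently of $N$. There are at most $2qN$ vectors, so lemma 8 gives $T_r(p)=\Omega(p^{\theta q})$. Finally $q(1-\sigma)=r-3+2^{2-r}$.

(b) Draw $8q^3$ independent uniform sign vectors. For fixed $i$ and $s$, each summand in (4.1) has mean below $2/q$. By Hoeffding's inequality, the average exceeds $5/(2q)$ with probability at most $e^{-4q}$. There are only $q2^q$ pairs $(i,s)$, so some list satisfies (4.1) with $\sigma=5/(2q)$. Adding the negatives of its members preserves this.

Take $H=24q^3N$, $M=16q^3$ and $\theta=1-3/q$. There are at most $50q^4N$ vectors. For $N\ge M^{61}$, lemma 8 gives $\mathbf E\,T\ge(N/M^{61})^{q-3}$. Since $q-3=r-4$, the claim follows. $\square$

**Corollary:** *The bounds in the table of the introduction hold for the randomized shadow vertex algorithm. In particular, for every sufficiently large fixed integer $c$, the worst-case expected length of a stall on problems in $\mathbf R^n$ with $n^c$ restrictions, not required to be in general position, is $2^{\Theta(n\log n)}$.*

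*Proof.* Combine lemma 1 with theorems 1 and 2, and lemma 2 with theorems 3 and 4. For $r=n-1$, lemma 2 costs two restrictions and a factor $r$, which are absorbed by enlarging $C$. $\square$

**Remark:** At a degenerate vertex in $\mathbf R^r$, the Random-Edge rule with uniformly random ties in the ratio test performs exactly the walk of definition 2 on the tight restriction vectors. So theorems 1 to 4 apply to this rule as well. In both constructions $v\notin\operatorname{cone}A$, which means that the vertex is not optimal. Thus leaving a single non-optimal vertex in dimension three takes $p^{3/2+o(1)}$ expected pivot steps in the worst case.

## Conclusion

Random tie-breaking gives the classification of Borgwardt and Joas a quantitative meaning. In the two cycle-free classes a stall takes at most logarithmic expected time. In the first class that admits cycles, the worst case is $p^{3/2+o(1)}$, already in $\mathbf R^4$. In the higher classes the exponent differs from $r-2$ by less than one.

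Two questions remain open. We have not determined the exact exponent for $r\ge4$; the upper bound $r-1-1/(r-1)$ is exact for $r=3$ and is a natural candidate. We also do not know whether the lower bound $2^{\Omega(n\log n)}$ can be attained with polynomially many restrictions in general position.

## References

[1] Black, A. E., Kafer, S., Sanità, L.: Escaping Degeneracy by Following Shadow Edges, arXiv:2610.12130, 2026

[2] Borgwardt, K. H., Joas, G.: Cycling Examples for the Shadow Vertex Algorithm, Report No. 336, Institut für Mathematik, Universität Augsburg, 1991

[3] Clarkson, K. L., Shor, P. W.: Applications of Random Sampling in Computational Geometry, II, Discrete & Computational Geometry 4, 1989, 387–421

[4] Dantzig, G. B.: Linear Programming and Extensions, Princeton University Press, 1963

[5] Friedmann, O., Hansen, T. D., Zwick, U.: Subexponential Lower Bounds for Randomized Pivoting Rules for the Simplex Algorithm, Proc. 43rd ACM Symposium on Theory of Computing, 2011, 283–292

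[6] Gärtner, B., Solymosi, J., Tschirschnitz, F., Valtr, P., Welzl, E.: One Line and n Points, Proc. 33rd ACM Symposium on Theory of Computing, 2001, 306–315

[7] Kaibel, V., Mechtel, R., Sharir, M., Ziegler, G. M.: The Simplex Algorithm in Dimension Three, arXiv:math/0309351, 2003

[8] Kukharenko, K., Sanità, L.: On the Number of Degenerate Simplex Pivots, arXiv:2311.15799, 2023

[9] Morris, W. D.: Randomized Pivot Algorithms for P-Matrix Linear Complementarity Problems, Mathematical Programming 92, 2002, 285–296
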